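# Randomized Sum Layers Compute Every Aggregator with a Small Verifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) draw on a growing range of neighbourhood aggregators, which raises the question of how much this choice can add to the plain sum. We study the question at finite precision, with unrestricted message and update functions, counting layers and bits per layer. Consider at most $n\le 2^s$ messages of $s$ bits each. We call an aggregator *verifiable* if its value can be checked, given an $s$-bit witness, by a permutation-invariant test with $s$ bits of state, and no multiset passes the test for two different values. Examples include medians and uniquely solvable implicit aggregators, with no convexity assumption. We prove that every verifiable aggregator is computed, with error probability at most $2^{-s}$, by $\mathrm{poly}(s)$ randomized sum layers of width $\mathrm{poly}(s)$. For aggregators that themselves have $s$ bits of state, $r$ randomized sum layers of width $n^{1/r}\mathrm{poly}(s)$ suffice. Finally, no aggregation functions fixed in advance of the task can improve the exponent $1/r$ in the worst case.

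## 1 Introduction

The aggregator is the step at which a GNN compresses a neighbourhood, and so it limits what a node can learn. Corso *et al.* [1] proved that $n$ continuous aggregators are needed to distinguish all multisets of $n$ real numbers, and proposed combining the mean, maximum, minimum and standard deviation. Later architectures use recurrent aggregators [2], learnable commutative monoids [3], or aggregators defined implicitly by an optimization problem [4].

Behind these designs lies the question of whether some small set of aggregators can stand in for all the others. Injectivity does not settle it. Sums can encode a whole neighbourhood [5, 6], but over a large message set this takes at least $n$ bits, even when the statistic of interest is very short.

We first prove that the sum alone is such a set, at polynomial cost, once a node may query its neighbours adaptively and use a short random seed. The result covers every finite-precision aggregator whose value can be unambiguously *checked* with little memory, even if no economical way to find that value is given (Theorem 1). We then treat aggregators that can be *evaluated* with little memory. For these, $r$ sum layers need width only about $n^{1/r}$ (Theorem 2), and no other fixed choice of aggregators has a better worst-case exponent (Theorem 3). Throughout we count layers and bits, as Loukas [7] does, and not the size of the networks implementing the message and update functions.

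Ong and Veličković [3] showed that one layer with a fixed monoid imitates a target monoid on all multisets only if the target is a subquotient of it. Our results show that further layers remove this obstruction at bounded degree. Bhattacharyya [8] proved that stacked sum pooling computes every symmetric function with overhead nearly linear in the input size, by extracting the entire multiset. Our cost is polynomial in the size of the verifier, which may be logarithmic in $n$. Rosenbluth *et al.* [9, 10] established limitations of a single ReLU network across all graph sizes, whereas our networks may depend on the degree bound.

In data streams, Feldman *et al.* [11] converted deterministic algorithms for symmetric functions into mergeable ones. Conversions to linear sketches [12, 13] start from algorithms that already support deletions, which aggregators need not do. The principle that certificates yield algorithms is classical for communication protocols [14], decision trees [15] and parity decision trees [16]. In those models two incompatible certificates clash on one player's input, one variable or one parity. Here they can clash through any combination of divisibility, convexity and the presence of rare messages, and the main work is to handle these together.

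## 2 Verifiable Neighbourhood Aggregation

In this section, we first define the networks and the two classes of aggregators. We then state the simulation theorem, followed by the trade-off between depth and width.

### 2.1 Layers and aggregators

Fix an integer $s\ge2$, a message set $\chi$ with $|\chi|\le2^s$, and a degree bound $n\le 2^s$. A neighbourhood is a multiset $X$ over $\chi$ with $|X|\le n$. We write $+$ for multiset union and $X\cap P$ for the part of $X$ with values in $P\subseteq\chi$. All implicit constants and polynomials are absolute.

The receiving node has a state $z^{(t)}$, and each neighbour keeps its own $x$. Layer $t$ computes

$$z^{(t)}=U_t\Big(z^{(t-1)},\ \bigoplus_{x\in X}M_t\big(z^{(t-1)},x\big)\Big).\tag{1}$$

As in [1], messages may depend on the receiver's state. The functions $M_t,U_t$ are arbitrary and may depend on the task and on $n$. The initial state is a random seed, and the output is a function of the last state. The *width* is the largest number of bits in a state, message or aggregate. In a *sum network*, $\bigoplus$ is addition of integer vectors.

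**Small-state aggregators.** A function $F$ on neighbourhoods is an *$s$-bit aggregator* if there is a summary map $\rho$ with values in $\{0,1\}^s$ such that

$$|A|=|B|,\quad \rho(A)=\rho(B)\quad\Longrightarrow\quad F(A+Z)=F(B+Z)\ \text{ whenever }|A+Z|\le n.\tag{2}$$

This includes every commutative monoid with at most $2^s$ elements, and every recurrent aggregator with $s$ bits of state whose output is independent of the input order. The four aggregators of [1] on integer inputs are $O(s)$-bit aggregators.

**Verifiable aggregators.** An *$s$-bit verifiable aggregator* is given by at most $2^s$ witnesses $\omega$. Each has a value $y_\omega$ and a test $V_\omega$, which is a $\{0,1\}$-valued $s$-bit aggregator. We require, for *every* multiset $X$ of size at most $n$,

$$V_\omega(X)=V_{\omega'}(X)=1\quad\Longrightarrow\quad y_\omega=y_{\omega'}.\tag{3}$$

The aggregator is $F(X)=y_\omega$ when $V_\omega(X)=1$. It is undefined if no test accepts.

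Every $s$-bit aggregator is $O(s)$-bit verifiable, with witness $(|X|,\rho(X))$. The class is much larger:

- The **median** is checked by counting the messages below and above it. It has no small summary, because by padding with extreme values one can read off every entry of a multiset of size $n/2$.
- The **smallest enclosing ball** of grid points in dimension $d$ is witnessed by at most $d+1$ of them.
- An **implicit aggregator** returns the $y$ for which an integer vector $\sum_{x\in X}g(x,y)$ lies in a prescribed set. It is verifiable whenever $y$ and the sum have few bits and no neighbourhood has two solutions.

### 2.2 From checking to computing

Trying every witness would take $2^s$ aggregations. Our main result removes this exponential cost.

**Theorem 1 (Checking implies computing).** *Every $s$-bit verifiable aggregator $F$ is computed by a sum network with $\mathrm{poly}(s)$ layers, width $\mathrm{poly}(s)$ and an $O(s)$-bit seed. Each neighbour sends one bit per layer. On every neighbourhood where $F$ is defined, the error probability is at most $2^{-s}$.*

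The first step is a description of small-state aggregators. Every neighbourhood has a few principal neighbours, in whose presence the others matter only through a sum.

**Proposition 1 (Principal neighbours).** *Let $F$ be an $s$-bit aggregator. There is $p=O(s^6)$ such that every list $C$ of at most $p$ distinct messages can be assigned a set $H_C\subseteq\chi$ containing $C$ and a map $\varphi_C:H_C\to\{-1,0,1\}^{2p}$ with the following properties. Call $C$ a core of $X$ if all entries of $C$ occur in $X$ and all elements of $X$ lie in $H_C$.*

1. *Every neighbourhood has a core.*
2. *If $X$ and $Y$ have a common core $C$ and $\sum_{x\in X}\varphi_C(x)=\sum_{y\in Y}\varphi_C(y)$, then $|X|=|Y|$, and $F(X+Z)=F(Y+Z)$ whenever $|X+Z|\le n$.*

We prove Proposition 1 in Appendix B and Theorem 1 in Appendix C, using the lemmas of Appendix A.

### 2.3 Depth and width

For small-state aggregators the depth can be made independent of $s$.

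**Theorem 2 (Few layers suffice).** *For every $r\ge1$, every $s$-bit aggregator is computed by a sum network with at most $r$ layers, width $n^{1/r}\mathrm{poly}(s)$ and an $O(s)$-bit seed, with error probability at most $2^{-s}$ on every neighbourhood.*

One might hope to lower the width by adding maxima, moments or other aggregators. The next theorem allows arbitrary ones, which need not be associative or act coordinatewise.

**Theorem 3 (No fixed aggregators improve the exponent).** *Let $r,n,w$ be positive integers with $w\le\lfloor n^{1/r}\rfloor/(20r^2)$. Fix any functions $\bigoplus_1,\dots,\bigoplus_r$ from multisets of $w$-bit strings to $w$-bit strings. There is a Boolean $O(r^3\log n)$-bit aggregator $F$ such that:*

1. *no $r$-layer network using $\bigoplus_t$ in layer $t$ computes $F$ with probability at least $2/3$ on every neighbourhood, whatever the size of its state;*
2. *a deterministic sum network with $r+1$ layers and width $O(r^3\log n)$ computes $F$.*

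We prove Theorem 2 in Appendix D and Theorem 3 in Appendix E.

## 3 Architecture

The network of Theorem 1 is built from *counts*: layers in which each neighbour reports whether its message lies in a set chosen by the receiver. With $O(s)$ counts the receiver can draw a uniform sample from $X\cap P$, by descending a binary partition of $\chi$ with probabilities proportional to the counts. Subtracting earlier samples from the counts gives sampling without replacement.

By Proposition 1, each witness can be replaced by short systems of linear equations in the multiplicities of $X$. We design the network against a prior on $X$ and then remove the prior by the minimax theorem. It has three components.

**Trial witnesses** are drawn from the current posterior, and their linear forms are evaluated on $X$. They will usually be wrong, but they capture what different witnesses have in common.

**Samples** supply approximate statistics of $X$ and a small set of messages from which most others can be expressed.

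**Levels** isolate the messages that the samples fail to explain for many witnesses. These are treated again on their own, so rare but decisive messages are found.

Each pass through these components either gives information about the true witness or leaves little doubt about the output. In the second case we take two inputs with the same observations and build one multiset that satisfies both of their witnesses. By (3), their values agree. The first case cannot persist, because the witness has few bits.

The network of Theorem 2 follows the sampling scheme of Clarkson [17]. Each layer finds a core that accounts for all but an $n^{-1/r}$ fraction of the remaining distinct messages.

## 4 A family of hard tasks

The tasks for Theorem 3 alternate between fitting a polynomial and consulting a table.

**Messages.** Let $\Delta=\lfloor n^{1/r}\rfloor$ and $D=2r+2$. A message is $(a,v_1,\dots,v_r,b)$. The *address* $a\in\{0,\dots,\Delta^r-1\}$ has base-$\Delta$ digits $a_1,\dots,a_r$, each $v_t$ lies in $\{0,\dots,n^{2D}-1\}$, and $b$ is a bit.

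**Keys and tables.** A *key* is a polynomial of degree less than $D$ with coefficients in $\{0,\dots,n^D-1\}$. There are $n^{D^2}$ keys, and their values at addresses are below $n^{2D}$. A *table* $g$ assigns a base-$\Delta$ digit to each nonempty sequence of at most $r$ keys.

**The task $F_g$.** Start with all messages active. For $t=1,\dots,r$:

1. If the points $(a,v_t)$ of the active messages lie on the graph of no key, output $0$.
2. If fewer than $D$ distinct addresses are active, output $0$.
3. Otherwise the key $K_t$ is unique. Keep active only the messages with $a_t=g(K_1,\dots,K_t)$.

Finally, output $1$ exactly when some active message has $b=1$.

The aggregation function sees all the messages but does not know $g$. The message function knows $g$ but sees only one neighbour. Each key therefore costs a layer.

## 5 Results and discussion

### 5.1 Consequences

The simulations can run at all nodes in parallel, with each node retaining its previous state. Consider an $L$-layer GNN with $s$-bit states and $s$-bit verifiable aggregators, on a graph with $N$ nodes and degrees at most $n$. It is reproduced by $L\cdot\mathrm{poly}(s)$ sum layers of width $\mathrm{poly}(s)$, except with probability $NL2^{-s}$.

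For aggregators with polylogarithmic state, Theorem 2 gives polylogarithmic width at depth $O(\log n/\log\log n)$. Theorem 3 shows that this order of depth is necessary at polylogarithmic width, already for $O(\log^4n)$-bit tasks and for any fixed aggregators. An aggregator matched to a task can save layers on that task, but no fixed collection saves more than a constant factor on all tasks.

A sum layer can be evaluated in one pass over a stream of insertions and deletions whose net result is a neighbourhood. Theorems 1 and 2 therefore also give multi-pass algorithms for such streams.

### 5.2 Limitations

Condition (3) must hold on all multisets of size at most $n$, including those that never occur. If uniqueness were only promised, "the repeated message" would qualify. Finding it takes $\Omega(n)$ bits, by the lower bound for set disjointness with at most one common element [18].

The polynomial in Theorem 1 has a very large degree, which we have not optimized. We do not claim that $M_t$ and $U_t$ are efficiently computable or learnable. We also leave open whether Theorem 1 holds without randomness.

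## 6 Conclusion

We have shown that, at finite precision and with unrestricted local computation, randomized sum layers compute every aggregator that has a small, unambiguous verifier. For small-state aggregators we have determined the exponent in the worst-case trade-off between depth and width, and shown that the sum attains it. Within these classes, further aggregators offer at most polynomial savings in layers and bits.

## Broader Impact

This work is theoretical. It concerns the information that layers can convey, and should not be read as evidence that sum networks train or generalize as well as networks with richer aggregators.

## A Exchange lemmas

Let $\rho$ be a map on finite multisets. Call $A$ and $B$ *interchangeable* if $|A|=|B|$ and $\rho(A)=\rho(B)$. An *exchange* replaces a sub-multiset by an interchangeable one. Exchanges are reversible.

We say that $\rho$ has *order* $\kappa$ if every list of $\kappa$ messages has two different index sets whose multisets are interchangeable. A list $R$ *spans* $x$ if $x+R_I$ and $R_J$ are interchangeable for some index sets $I,J$.

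We use two cases, both by the pigeonhole principle.

- The summary in (2), extended by a constant to sizes above $n$, has order $2s+1$, since $2^{2s+1}>(2s+2)2^s$. Its exchanges preserve $F$.
- A *vector map* is a map $v:\chi\to\{-1,0,1\}^d$ with one coordinate identically $1$, extended additively to signed multisets. It has order $\kappa$ whenever $2^\kappa>(2\kappa+1)^d$. Here $R$ spans $x$ exactly when $v(x)=v(Z\cdot R)$ for some $Z\in\{-1,0,1\}^{|R|}$, where $Z\cdot R=\sum_aZ_aR_a$.

Lemma 1 adapts the argument of Eisenbrand and Shmonin [19]. Lemma 2 is the symmetry argument used for inference dimension [20].

**Lemma 1 (Sparsification).** *If $\rho$ has order $\kappa$, exchanges turn any multiset into one with fewer than $\kappa$ distinct values, all occurring in the original.*

*Proof.* Suppose there are at least $\kappa$ distinct values. Then two different sets $A,B$ of them are interchangeable. Let $c$ be the multiplicity vector and $u=1_B-1_A\ne0$. Both $c+u$ and $c-u$ are reached by one exchange, and one has larger Euclidean norm than $c$. The size is fixed and no new value appears, so the process terminates. ∎

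**Lemma 2 (Spanning).** *If $\rho$ has order $\kappa$, fewer than $\kappa$ entries of any list fail to be spanned by the other entries. Hence, in a uniformly shuffled list of length $\sigma+1$, the first $\sigma$ entries fail to span the last with probability at most $\kappa/\sigma$.*

*Proof.* Otherwise take $\kappa$ such entries and two different interchangeable index sets among them. An entry in their symmetric difference is spanned by the others, a contradiction. ∎

For a vector map of order $\kappa$, a *recovery set* for a position in a list is a set of fewer than $\kappa$ other positions whose entries span its entry. Recovery sets are nonempty, because of the constant coordinate.

**Lemma 3 (Recovery).** *The positions of any list can be ranked $1,2,\dots$ so that:*

*(a) the position of rank $t$ has $\lfloor t/(2\kappa^2)\rfloor$ disjoint recovery sets among the positions of smaller rank;*

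*(b) if integers $w(t)\ge0$ satisfy $\sum_tw(t)/t\le1/(4\kappa^3)$, each position $t$ can be given $w(t)$ recovery sets, all pairwise disjoint and disjoint from the support of $w$.*

*Proof.* (a) We claim that among any $t$ positions, one has $b=\lfloor t/(2\kappa^2)\rfloor$ disjoint recovery sets within them. Suppose not, so that $b\ge1$. For each position $u$, let $T_u$ be the union of a maximal disjoint family of its recovery sets within these positions. Then $|T_u|\le(b-1)(\kappa-1)$, and $T_u$ meets every such recovery set.

Join each $u$ to all of $T_u$. This graph has average degree at most $2b\kappa-1$. By Turán's theorem it has an independent set of size at least $t/(2b\kappa)\ge\kappa$. Lemma 2, applied to $\kappa$ independent positions, gives one of them a recovery set that misses its $T_u$, a contradiction.

Now repeatedly remove a position with the claimed property, giving it the largest unused rank.

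(b) Put $w_t=\sum_{u\le t}w(u)$, so that $w_t\le t/(4\kappa^3)$. Serve the positions in increasing rank. If $w(t)\ge1$, then $t\ge4\kappa^3$. While $t$ is served, the support of $w$ and the sets already chosen occupy at most $\kappa w_t$ of the first $t$ positions. Since $\kappa w_t\le t/(4\kappa^2)<\lfloor t/(2\kappa^2)\rfloor$, one of the sets from (a) is free. ∎

We fix one such ranking for every list and vector map.

## B Proof for Proposition 1 (Principal neighbours)

*Proof.* Put $\kappa=2s+1$, $k=2\kappa$ and $\tau=\kappa(k+1)$. A *batch* is a list of $\tau$ distinct messages. By Lemma 1, exchanges turn it into a multiset containing $k+1$ copies of one of its entries. Fix such an entry as the *representative* of the batch.

**Definition of $H_C$ and $\varphi_C$.** Cut $C$ into consecutive blocks of $k$ batches, ignoring an incomplete last block. Let $R^{(b)}$ be the list of representatives of block $b$. Let $H_C$ consist of $C$ and all messages spanned by some $R^{(b)}$.

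The map $\varphi_C$ has one coordinate for each entry of $C$ and $k$ coordinates for each block, padded with zeros. An entry of $C$ is sent to its own unit vector. Any other $x\in H_C$ is assigned to the first block $b$ that spans it. Fix $I,J$ with $x+R^{(b)}_I$ and $R^{(b)}_J$ interchangeable, and set $\varphi_C(x)=1_J-1_I$ in the coordinates of that block.

**Property 2.** The unit coordinates show that $X$ and $Y$ have equal multiplicities on $C$. Perform in $X$ the exchanges that produce $k+1$ copies of each representative. We call these copies the reservoir.

Let $X_b,Y_b$ be the parts of the original multisets assigned to block $b$. The vectors $\varphi_C(x)$ for $x\in X_b$ and $-\varphi_C(y)$ for $y\in Y_b$ lie in $\{-1,0,1\}^k$ and sum to zero. The Steinitz lemma [21] states that vectors of norm at most $1$ in a $k$-dimensional normed space, with sum zero, can be ordered so that every partial sum has norm at most $k$. We apply it with the maximum norm, as is done for integer programs in [22].

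Process the vectors in this order. For $x$, exchange $x+R^{(b)}_I$ for $R^{(b)}_J$. For $y$, perform its exchange in reverse, which creates $y$. The reservoir changes by the partial sums, so it always holds at least one copy of each representative, and every exchange is available. At the end the reservoir is restored and $X_b$ has become $Y_b$.

Do this for every block and undo the initial exchanges. We have turned $X$ into $Y$ by exchanges, and the same exchanges turn $X+Z$ into $Y+Z$.

**Property 1.** Start with $C$ empty, and let $W$ be the set of values of $X$ outside $H_C$. While $|W|\ge(k+1)\tau$, form $M=\lfloor|W|/\tau\rfloor$ disjoint batches from $W$. By Lemma 2 and averaging, some $k$ of their representatives span at least half of the other representatives. Append those $k$ batches to $C$ as a block.

This removes at least $M/2\ge|W|/(4\tau)$ values from $W$, so the loop ends after $O(\tau s)$ blocks. Append the remaining values of $W$. Appending never shrinks $H_C$, so we obtain a core of length $O(k\tau^2s)=O(s^6)$. ∎

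## C Proof for Theorem 1 (Checking implies computing)

### C.1 Reduction to linear witnesses

Suppose $V_\omega(X)=1$, and let $C$ be a core of $X$ for $V_\omega$. Form the vector map whose coordinates are:

- the constant $1$;
- the indicators of the entries of $C$;
- the indicator of $\chi\setminus H_C$;
- $\varphi_C$, extended by zero.

By Proposition 1, $V_\omega$ accepts every multiset on which this map has the same sum as on $X$. There are $2^{\mathrm{poly}(s)}$ choices of $\omega$, $C$ and the sum.

We thus obtain an integer $q=\mathrm{poly}(s)$ with $q\ge\log_2(2n+1)$, and at most $2^q$ sets of neighbourhoods

$$\Omega_a=\{W:\ h_a(W)=b_a\},$$

where each $h_a$ is a vector map of dimension at most $q$. Their union is the domain of $F$, and $F$ is constant on each. For every $X$ in the domain, fix an index $i(X)$ with $X\in\Omega_{i(X)}$.

Let $\delta=1/(100q)$ and $m=q^2/\delta$. Let $\kappa$ be the least positive integer with $2^\kappa>(2\kappa+1)^{mq}$, so that every vector map below has order $\kappa$. Define, in this order,

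$$\eta=\frac{\delta}{8\kappa^3q},\qquad \sigma_1=\frac{2\kappa}{\eta\delta},\qquad \varepsilon=\frac{\delta}{160\kappa^4m\sigma_1^2},\qquad \sigma_2=\frac{\kappa}{\varepsilon\delta},$$

$$\beta=\frac{\eta\varepsilon}{4\sigma_2},\qquad \sigma_3=\frac{4\sigma_2}{\beta^2\delta},\qquad N_0=10\sigma_3.$$

These numbers and their reciprocals are all at most $\mathrm{poly}(s)$.

### C.2 One phase

Let $X$ have a known law $\mu$ on the domain of $F$, and let $\pi$ be the law of $i(X)$. A *phase* starts with $P_1=\chi$. Level $\ell$ proceeds as follows.

1. Count $N_\ell=|X\cap P_\ell|$. If $N_\ell<N_0$, read all of $X\cap P_\ell$ and end the phase.
2. Sample a list $S^1$ of $\sigma_1$ elements from $X\cap P_\ell$ without replacement.
3. Draw $t$ uniformly from $\{0,\dots,m-1\}$ and trial witnesses $j_1,\dots,j_t$ independently from $\pi$. Put $\psi=(h_{j_1},\dots,h_{j_t})$ and $v_a=(\psi,h_a)$.
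4. Call $x$ *$a$-tame* if $S^1$ spans $x$ for the map $v_a$. Set
$$Q_\ell=\{x\in P_\ell:\ \Pr_{a\sim\pi}[x\text{ is not }a\text{-tame}]\le\eta\},\qquad P_{\ell+1}=P_\ell\setminus Q_\ell .$$
5. Count $|X\cap Q_\ell|$, and abort the phase if it is below $N_\ell/2$.
6. Compute $\psi(X\cap Q_\ell)$. Sample $\sigma_2+\sigma_3$ elements from $X\cap Q_\ell$ without replacement, forming lists $S^2$ and $S^3$ of lengths $\sigma_2$ and $\sigma_3$.

The sizes $N_\ell$ at least halve, so at most $q$ levels get past step 1. A phase uses $\mathrm{poly}(s)$ counts. Its *record* $T$ consists of the quantities listed in these steps.

Let $\gamma$ be the total variation distance between the law of $(i(X),T)$ and the product of its marginals.

**Lemma 4 (Agreement).** *If $Y$ is a conditionally independent copy of $X$ given $T$, then*

$$\Pr[F(X)\ne F(Y)]\le\tfrac1{10}+2\gamma .$$

Write $i=i(X)$ and $j=i(Y)$. In C.3 we list events that hold together with probability at least $9/10-2\gamma$. In C.4 we show that they imply $\Omega_i\cap\Omega_j\ne\emptyset$, and hence $F(X)=F(Y)$.

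### C.3 The good events

We treat the elements of each multiset as distinguishable positions, and samples as random positions. Fix a level and write $N=N_\ell$, $Q=Q_\ell$, $X_Q=X\cap Q$ and $Y_Q=Y\cap Q$. Since $X$ and $Y$ share the record,

$$|X_Q|=|Y_Q|,\qquad \psi(X_Q)=\psi(Y_Q).\tag{4}$$

Put

$$e=\lfloor\varepsilon N\rfloor,\qquad c=\lfloor\eta e/(2\sigma_2)\rfloor,\qquad R=5\kappa\varepsilon N.$$

From $N\ge N_0$ we get $\sigma_2\le e$, $e+\sigma_3\le N/2$ and $c\ge\beta N$.

For the analysis, extend the samples of step 6 to a uniformly random ordering of $X_Q$ that begins with $S^2$ and ends with $S^3$. Let $X_{\rm head}$ be its first $e$ positions and $X_{\rm tail}$ the rest. Do the same for $Y$, conditionally independently given $T$.

Given $T$, the index $j$ is independent of $X$ and its sampled positions and orderings. Their joint law with $T$ is therefore within distance $\gamma$ of the law in which $j$ is a fresh draw from $\pi$. We bound the events (X1)–(X5) under that law. Symmetrically, we bound (Y1)–(Y3) with $i$ a fresh draw from $\pi$. The two replacements cost $2\gamma$ in total for the whole phase.

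**(X1) The level does not abort.** By Lemma 2, for each $a$ the expected fraction of $X\cap P_\ell$ that is not $a$-tame is at most $\kappa/\sigma_1$. Hence $\mathbb E|X\cap P_{\ell+1}|\le N\kappa/(\sigma_1\eta)$. By Markov's inequality, the failure probability is at most $\delta$.

Next, let $G\subseteq Q$ be the set of messages that $S^2$ spans for $v_j$. For $x\in G$ fix $\phi(x)\in\{-1,0,1\}^{\sigma_2}$ with $v_j(x)=v_j(\phi(x)\cdot S^2)$. Put $\phi=0$ outside $G$, and extend $\phi$ additively. Both $G$ and $\phi$ depend only on $Q$, $v_j$ and $S^2$.

**(X2) The samples describe the tail:**

$$|X_{\rm tail}\setminus G|\le\varepsilon N,\qquad \Big\|\frac{\phi(X_{\rm tail})}{|X_{\rm tail}|}-\frac{\phi(S^3)}{\sigma_3}\Big\|_\infty\le\frac\beta2 .$$

By Lemma 2 and Markov's inequality, the first bound fails with probability at most $\kappa/(\varepsilon\sigma_2)=\delta$. Given the ordered head, $S^3$ is a uniform sample of the tail. By Chebyshev's inequality, the second bound fails with probability at most $4\sigma_2/(\beta^2\sigma_3)=\delta$.

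**(X3) Exceptional positions can be recovered.** Let $E$ be the set of positions of $X_Q$ that are not $j$-tame. The event is that $w=1_E+2c\,1_{S^2}$ satisfies the hypothesis of Lemma 3(b) on $X_Q$ for the map $v_i$.

The ranking depends on neither $j$ nor the random ordering. By the definition of $Q$, each position has expected weight at most $\eta+2c\sigma_2/|X_Q|\le2\eta$. Since $\sum_{u\le n}1/u\le q$, the failure probability is at most $4\kappa^3\cdot2\eta q=\delta$.

**(X4) The witness $j$ adds no obstruction to the trial witnesses.** The event is that, for every $Z\in\mathbb Z^{\sigma_1}$ with $\psi(Z\cdot S^1)=0$ and $\|Z\|_\infty\le R$, there is $Z'\in\mathbb Z^{\sigma_1}$ with

$$h_i(Z'\cdot S^1)=h_i(Z\cdot S^1),\qquad h_j(Z'\cdot S^1)=0,\qquad \|Z'\|_\infty\le2mR .$$

To bound its probability, fix $i$ and $S^1$. Draw $j_1,\dots,j_m$ independently from $\pi$, then draw $t$, and take $j=j_{t+1}$. This gives the correct joint law. For $0\le u\le m$ let

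$$L_u=\{h_i(Z\cdot S^1):\ Z\in\mathbb Z^{\sigma_1},\ \|Z\|_\infty\le(m-u)R,\ h_{j_1}(Z\cdot S^1)=\dots=h_{j_u}(Z\cdot S^1)=0\}.$$

These sets decrease with $u$ and contain $0$. Since $\sigma_1mR\le n$, we have $|L_0|\le(2n+1)^q\le2^{q^2}$. So $|L_{t+1}|\le|L_t|/2$ holds for at most $q^2$ values of $t$, and has probability at most $\delta$.

Suppose instead that $|L_{t+1}|>|L_t|/2$, and let $y=h_i(Z\cdot S^1)$ for $Z$ as in the event. Both $L_{t+1}$ and $y+L_{t+1}$ lie in $L_t$, so they intersect. Thus $y\in L_{t+1}-L_{t+1}$, which gives $Z'$.

**(X5) The first sample has many recovery sets.** Rank $X\cap P_\ell$ for the map $(h_i,h_j)$. The event is that every position of $S^1$ has rank at least $\delta N/\sigma_1$. By a union bound it fails with probability at most $\delta$. When it holds, Lemma 3(a) gives each of these positions at least $\delta N/(4\kappa^2\sigma_1)$ disjoint recovery sets in $X\cap P_\ell$.

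**(Y1) The bounds of (X2) hold for $Y_{\rm tail}$.** The same proof applies, because $j$ is a function of $Y$ and the samples are uniform given $Y$. The failure probability is at most $2\delta$.

**(Y2) The head of $Y$ can supply copies of $S^2$.** The event is that $w=c\,1_{S^2}$ satisfies the hypothesis of Lemma 3(b) on $Y_{\rm head}$ for $v_j$. We rank the head as a set of positions, ignoring its random order. Given this set, each position has expected weight $c\sigma_2/e\le\eta$. The failure probability is thus at most $\delta$.

When (Y2) holds, subtract the corresponding signed recovery relations from $Y_{\rm head}$. They use disjoint positions, so the result $Y'$ is a multiset, with

$$v_j(Y')=v_j(Y_{\rm head})-c\,v_j(S^2),\qquad |Y'|\le e.$$

Apply Lemma 1, for $v_j$, to $Y'+(Y_{\rm tail}\setminus G)$, and call the result $B$. It has fewer than $\kappa$ distinct values, all in $Q$. It is constructed without reference to $X$ or $i$. Under (Y1), $|B|\le2\varepsilon N$.

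**(Y3) Every value in $B$ is $i$-tame.** By the definition of $Q$, this fails with probability at most $\kappa\eta\le\delta$.

The bounds add up to $10\delta$ per level, and to at most $10q\delta=1/10$ for the phase.

### C.4 Constructing a common neighbourhood

Assume that all the events hold at all levels. Steps 1–3 work within one level.

**Step 1: express $Y_Q$ as a small change of $X_Q$.** By (X2) and (Y1), the vector $d=\phi(Y_{\rm tail})-\phi(X_{\rm tail})$ satisfies $\|d\|_\infty\le\beta N\le c$. Hence

$$\Gamma=(c\mathbf 1+d)\cdot S^2$$

is a multiset using each position of $S^2$ at most $2c$ times. In particular $|\Gamma|\le\varepsilon N$.

Let $A=X_{\rm head}+(X_{\rm tail}\setminus G)$. Then $|A|\le2\varepsilon N$ and $X_Q-A=X_{\rm tail}\cap G$. The definition of $\phi$ gives $v_j(Y_{\rm tail}\cap G)=v_j(X_{\rm tail}\cap G)+v_j(d\cdot S^2)$. Combining this with the definition of $B$,

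$$v_j(Y_Q)=v_j(X_Q-A+B+\Gamma).\tag{5}$$

**Step 2: make both errors tame.** Split $A$ into $A_1=A\cap E$ and $A_2=A\setminus E$. Using (X3), take one recovery relation for each element of $A_1$, and the negative of one for each element of $\Gamma$. Their sum $\theta$ has coefficients in $\{-1,0,1\}$ on positions of $X_Q\setminus E$. It satisfies

$$v_i(\theta)=v_i(A_1)-v_i(\Gamma),\qquad \|\theta\|_1\le(\kappa-1)(|A_1|+|\Gamma|).$$

The support of $\theta$ avoids $A_1$, so

$$W^\circ=X_Q-A_1+\theta+B+\Gamma$$

is a multiset. By construction and by (5),

$$v_i(W^\circ)=v_i(X_Q)+v_i(B),\qquad v_j(W^\circ)=v_j(Y_Q)+v_j(A_2+\theta).\tag{6}$$

**Step 3: cancel both errors at once.** The values in $B$ are $i$-tame, and those in $A_2+\theta$ are $j$-tame. So there are $Z^1,Z^2\in\mathbb Z^{\sigma_1}$ with

$$v_i(B)=v_i(Z^1\cdot S^1),\qquad \|Z^1\|_\infty\le2\varepsilon N,$$

$$v_j(A_2+\theta)=v_j(Z^2\cdot S^1),\qquad \|Z^2\|_\infty\le3\kappa\varepsilon N .$$

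Both $v_i$ and $v_j$ contain $\psi$. Hence (4) and (6) give $\psi((Z^1-Z^2)\cdot S^1)=0$. Also $\|Z^1-Z^2\|_\infty\le R$.

Apply (X4) to $Z^1-Z^2$ to obtain $Z'$, and put $Z=Z^2+Z'$. Then $\|Z\|_\infty\le3mR$, and the signed multiset $W_\ell=W^\circ-Z\cdot S^1$ satisfies

$$h_i(W_\ell)=h_i(X_Q),\qquad h_j(W_\ell)=h_j(Y_Q).\tag{7}$$

**Step 4: remove negative multiplicities.** Let $W$ be the sum of all $W_\ell$ and the part that was read in full, which is the same for $X$ and $Y$. By (7), $h_i(W)=b_i$ and $h_j(W)=b_j$.

The signed multiset $W$ arises from $X$ by adding messages and, at each level $\ell$, doing two further things:

- deleting at most $|A_1|+\|\theta\|_1\le R$ positions of $X\cap Q_\ell$;
- subtracting at most $3m\sigma_1R$ copies of entries of $S^1$, which we call *debts*.

To pay a debt $-x$, choose a recovery set for $x$ from (X5) whose positions have been neither deleted nor used for another debt. Replace $-x$ by the negative of its recovery relation. This preserves $h_i(W)$ and $h_j(W)$, and subtracts at most one copy at each position of the set.

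Pay the debts from the deepest level upwards. The deletions and payments of level $\ell$ occupy fewer than

$$4\kappa m\sigma_1R=20\kappa^2m\sigma_1\varepsilon N_\ell$$

positions. Deletions at shallower levels lie outside $P_\ell$, and the sizes $N_\ell$ at least halve. So, while the debts of level $\ell$ are paid, fewer than

$$40\kappa^2m\sigma_1\varepsilon N_\ell=\frac{\delta N_\ell}{4\kappa^2\sigma_1}$$

positions of $X\cap P_\ell$ are occupied. By (X5), a free recovery set always exists.

The result is a multiset. Its size is $|X|\le n$, by the constant coordinate of $h_i$, and it lies in $\Omega_i\cap\Omega_j$. This proves Lemma 4. ∎

### C.5 Completing the proof

We condition until the information gain stalls, as in correlation rounding [24]. Fix $\mu$ and run $200q$ phases with records $T_1,T_2,\dots$. Each phase uses as its prior the law of $X$ given the earlier records. Since $i(X)$ has entropy at most $q$ bits, the chain rule gives an index $u$ with

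$$I\big(i(X);T_u\mid T_1,\dots,T_{u-1}\big)\le1/200 .$$

By Pinsker's and Jensen's inequalities, the expected value of $\gamma$ in phase $u$ is at most $\sqrt{\ln2/400}<1/20$. Stop after this phase, draw $Y$ from the posterior, and output $F(Y)$. By Lemma 4, the error probability is at most $1/5$.

Fixing the random choices gives, for every $\mu$, a deterministic decision tree with $\mathrm{poly}(s)$ counts and error at most $1/5$ under $\mu$. There are finitely many such trees and finitely many inputs. The minimax theorem therefore gives one distribution over trees with error at most $1/5$ on every input. A plurality vote over $O(s)$ independent trees reduces the error to $2^{-s-1}$.

Finally, we shorten the seed by Newman's argument [23]. There are at most $(|\chi|+1)^n$ inputs. By Hoeffding's inequality and a union bound, some list of $O(4^sns)$ outcomes of the random choices has error frequency at most $2^{-s}$ on every input. An $O(s)$-bit seed selects one entry of this list. The state stores the seed and the counts obtained so far. ∎

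*Note: the network finds the value $F(X)$, but need not find a witness for it.*

## D Proof for Theorem 2 (Few layers suffice)

*Proof.* We may assume $r\le s$, since $n^{1/s}\le2$.

**Reading a sparse multiset.** Identify $\chi$ with a subset of a prime field whose order lies between $2^s$ and $2^{s+1}$. Among neighbourhoods with at most $K$ distinct values, each is determined by its power sums of degrees $0,\dots,2K-1$ in this field. Indeed, the difference of two candidates is supported on at most $2K$ points and is annihilated by their Vandermonde matrix, while multiplicities are smaller than the field order. So one sum layer of width $O(Ks)$ reads $X\cap P$, for any known $P$ containing at most $K$ distinct values of $X$.

**The network.** Take $p$ from Proposition 1. Choose $\lambda=O(ps)$ with

$$r\big((|\chi|+1)^pe^{-\lambda}+2^{-\lambda}\big)\le2^{-s-1}.$$

Put $N_t=n^{1-t/r}$, $K=\lceil6\lambda n^{1/r}\rceil$ and $P_1=\chi$. Let $\Xi_t$ contain each element of $\chi$ independently with probability $\min(1,\lambda/N_t)$, independently for each $t$.

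Layer $t$ reads $X\cap P_t\cap\Xi_t$. If $t<r$, the receiver chooses a core $C_t$ of this multiset and sets $P_{t+1}=P_t\setminus H_{C_t}$. Since $\Xi_r=\chi$, the last layer reads all of $X\cap P_r$. It also computes, for every $t<r$, the sum of $\varphi_{C_t}$ over

$$X_t=X\cap P_t\cap H_{C_t}.$$

The width is $n^{1/r}\mathrm{poly}(s)$.

**All reads succeed.** Suppose $X$ has at most $N_{t-1}$ distinct values in $P_t$, which is true for $t=1$. The expected number of these in $\Xi_t$ is at most $\lambda n^{1/r}$. By the Chernoff bound, there are more than $K$ with probability at most $2^{-\lambda}$.

Consider a list $C$ for which $P_t\setminus H_C$ contains more than $N_t$ distinct values of $X$. The set $\Xi_t$ misses all of them with probability at most $e^{-\lambda}$. There are at most $(|\chi|+1)^p$ lists, and $H_{C_t}$ contains every sampled value. So, except with probability $(|\chi|+1)^pe^{-\lambda}$, at most $N_t$ distinct values remain in $P_{t+1}$. By induction, all reads succeed with probability at least $1-2^{-s-1}$.

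**Decoding.** We have $X=X_1+\dots+X_{r-1}+(X\cap P_r)$, and $C_t$ is a core of $X_t$. For each $t<r$, the receiver picks any neighbourhood $Y_t$ with core $C_t$ and the observed sum. By Proposition 1, replacing the $X_t$ by the $Y_t$ one at a time preserves $F$. The receiver therefore outputs

$$F\big(Y_1+\dots+Y_{r-1}+(X\cap P_r)\big)=F(X).$$

The seed is shortened as in C.5. ∎

## E Proof for Theorem 3 (No fixed aggregators improve the exponent)

*Proof.* We use the tasks $F_g$ of Section 4. The hypothesis gives $n\ge\Delta\ge20r^2\ge D$. Also $|\chi|\le2n^{1+2Dr}$.

**Every $F_g$ has a small summary.** Run the procedure on a multiset $A$. There are three cases.

- If it stops because no key fits, record only this fact.
- If it stops at stage $t$ for lack of addresses, record $K_1,\dots,K_{t-1}$ and the active addresses. For each such address, record the largest bit $b$ and, for each $u\ge t$, either the common value of $v_u$ or a symbol indicating disagreement.
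- If it completes, record all the keys and the output.

This takes $O(rD^2\log n)=O(r^3\log n)$ bits.

At any stage that $A$ passes, $A+Z$ either has the same key or has output $0$. Which occurs depends only on $Z$ and the recorded keys. In the first case, therefore, $F_g(A+Z)=0$ for every $Z$. In the second case, active messages with equal addresses stay active or drop out together, and the later stages use only the recorded data about them. In the third case, only the recorded output is needed after the keys. Hence (2) holds.

**Upper bound.** In layer $t\le r$, each neighbour determines from $K_1,\dots,K_{t-1}$ whether it is active. The layer sums, over the active messages, the quantities $a^u$ for $0\le u\le2D-2$, $a^uv_t$ for $0\le u<D$, and $v_t^2$.

The matrix $(\sum a^{u+u'})_{0\le u,u'<D}$ is nonsingular exactly when at least $D$ addresses are active. The sums also determine $\sum(v_t-K(a))^2$ for every key $K$. So the receiver can carry out stage $t$. One more layer sums the active bits $b$. The width, including the stored keys, is $O(r^3\log n)$.

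**A communication problem.** Take the $\Delta$-ary tree of depth $r$ whose leaves are the addresses. Alice holds an independent uniform key at each internal node and an independent uniform bit at each leaf. The message of leaf $a$ consists of $a$, the values at $a$ of the $r$ keys on its path, and its bit. Bob holds an independent uniform table $g$.

Every internal node has at least $D$ leaves below it. Thus $F_g$ follows the path that $g$ selects from the keys, and returns the bit at its leaf. Call this problem $\Pi_r$.

Suppose every $F_g$ had a network as in part 1. Bob knows the network and runs the receiver. In each layer he sends the whole table of $M_t(z^{(t-1)},\cdot)$, which has $|\chi|w$ bits. Alice applies the fixed function $\bigoplus_t$ and returns $w$ bits. After $r$ such rounds, Bob solves $\Pi_r$ with probability at least $2/3$.

**Round elimination.** We use the following standard step [25, 26]. Let a problem have independent inputs $\alpha,\alpha'$. Suppose the first speaker instead holds $k$ independent copies $\alpha_1,\dots,\alpha_k$, the other player holds $\alpha'$ and an independent uniform index $u$, and they must solve the instance $(\alpha_u,\alpha')$. Then a protocol whose first message has $b$ bits yields a protocol for the original problem without that message, losing at most $\sqrt{b\ln2/(2k)}$ in success probability.

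To see this, fix the protocol's randomness and call the first message $\xi$. Independence gives $I(\alpha_u;\xi,u)\le b/k$. The players sample $(\xi,u)$ publicly. The speaker places the real input at index $u$ and privately samples the other copies, conditioned on this input and on $\xi$ (arbitrarily if that is impossible). By Pinsker's inequality, the resulting law is within $\sqrt{b\ln2/(2k)}$ of the true one.

In $\Pi_t$, Bob holds an independent digit and subtable for each of the $n^{D^2}$ possible root keys, and Alice's root key is the index. Since $D^2-2Dr=2D\ge8$ and $w\le n$, removing Bob's first message loses at most $n^{-3}$.

In the remaining problem, Alice holds $\Delta$ independent subtrees and Bob's digit is the index. Removing her message loses at most $\sqrt{w\ln2/(2\Delta)}$ and leaves $\Pi_{t-1}$.

After $r$ repetitions, Bob must guess a uniform bit without communication. Hence

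$$\frac23\le\frac12+\frac r{n^3}+r\sqrt{\frac{w\ln2}{2\Delta}}\le\frac12+\frac1{400}+\sqrt{\frac{\ln2}{40}}<0.64,$$

a contradiction. Some table $g$ therefore satisfies part 1. ∎

*Note: the aggregation functions must be fixed before the task, since $F_g$ could otherwise serve as its own aggregator.*
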